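# On the spectrum of a matrix observed twice through unknown noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large symmetric matrix $\mathbf C$ is observed twice through independent rotationally invariant noises, additive or multiplicative, whose spectra are unknown. We show that eigenvector overlaps give a closed formula for the Stieltjes transform of $\mathbf C$, accurate to $N^{-1+o(1)}$ on the whole subordination domain of the averaged observation. For GOE and Wishart noise we prove a converse that applies to every statistic. Together, these results give the minimax exponent of linear spectral statistics of $\mathbf C$ and the exact constant in the $1/\log N$ minimax Wasserstein risk for its spectrum. Near the identity covariance, that risk is $\pi^2\sqrt q/(8\log N)$. Both the exponents and the constant are attained without knowing the noise.

## I. Introduction

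Recovering the spectrum of a large matrix from a noisy version of it is a basic problem in high dimensional statistics, signal processing and finance. For sample covariance matrices, consistent estimators were built by El Karoui [1], Mestre [2], and Ledoit and Wolf [3], and Kong and Valiant [4] obtained Wasserstein guarantees from estimated moments. For general rotationally invariant noise the problem is called free deconvolution [5]. Subordination reduces it to an analytic continuation [6], which leads to upper bounds on the error [7, 8]. Errors of order about $1/N$ have been obtained for functions analytic on a large enough domain [9, 10], and [9] includes a Cramér–Rao bound. These methods rely on a known noise model. The blind methods that we know of treat sparse spectra and one-parameter families of noises [11].

In practice, autocorrelation and fluctuating volatility make the noise spectrum unknown. Bun, Bouchaud and Potters [12], for instance, need an effective aspect ratio to fit stock returns. They computed the overlaps between the eigenvectors of two noisy copies of one matrix, and argued that overlaps reveal much more about the pure spectrum than sample eigenvalues do. How much can two copies reveal?

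We first show that the overlaps replace all knowledge of the noise (Theorem 1). This is a quantitative free analogue of Kotlarski's lemma [13]. Identifiability alone follows from the additivity of free cumulants. What we add is a stable formula that reaches the full domain available to subordination methods with known noise. We then show that for Gaussian noise no statistic sees beyond this domain, except by analytic continuation (Theorem 2). The two results match and give exact minimax exponents and constants (Theorems 3 and 4). To our knowledge, these were not known even for a single Wishart or deformed GOE matrix.

We borrow loop equations for Haar matrices [14], Bhattacharyya's higher order information inequality [15], lower bounds by moment matching [16], and the harmonic measure description of analytic continuation [17]. Sums over cycles serve as estimators in [4]. Here they serve to bound information.

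## II. Theoretical results

**A. Inversion formula.** Write $\tau=N^{-1}\mathrm{Tr}$ and $L=\log N$. The letter $c$ denotes constants independent of $N$. The eigenvalues $\mu_1,\dots,\mu_N$ of the real symmetric matrix $\mathbf C$ lie in a known compact interval $I$, and $\varrho_N$ is their empirical distribution. For a measure $\varrho$, let $\mathfrak g_\varrho(\omega)=\int d\varrho(\mu)/(\omega-\mu)$.

The noises $\mathbf B,\tilde{\mathbf B}$ are independent. Each is an unknown diagonal matrix, of norm bounded uniformly in $N$, conjugated by a Haar orthogonal matrix. There are two models.

- *Multiplicative:* $\mathbf S=\sqrt{\mathbf C}\,\mathbf B\sqrt{\mathbf C}$ and $\tilde{\mathbf S}=\sqrt{\mathbf C}\,\tilde{\mathbf B}\sqrt{\mathbf C}$, with $\mathbf B,\tilde{\mathbf B}\ge0$ and $I\subset(0,\infty)$.
- *Additive:* $\mathbf S=\mathbf C+\mathbf B$ and $\tilde{\mathbf S}=\mathbf C+\tilde{\mathbf B}$.

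To fix the scale or the origin, $\tau(\mathbf B)$ and $\tau(\tilde{\mathbf B})$ are within $L/N$ of $1$ in the first model and of $0$ in the second. The two noise spectra are otherwise arbitrary and may differ.

Put $\mathbf M=(\mathbf S+\tilde{\mathbf S})/2$, $\mathbf D=(\mathbf S-\tilde{\mathbf S})/2$, $\mathbf G=(z-\mathbf M)^{-1}$ and $\mathfrak g=\tau(\mathbf G)$. The unobservable quantity $\xi=\tau(\mathbf{CG})$ defines the finite size subordination function
$$\omega_N(z)=\frac{z\xi}{\tau(\mathbf{MG})}\ \ \text{(multiplicative)},\qquad \omega_N(z)=\frac{1+\xi}{\mathfrak g}\ \ \text{(additive)}.$$
Its observable counterpart is, in the multiplicative model,
$$\hat\omega=\frac{z\,\tau(\mathbf M)}{\tau(\mathbf{MG})}\left[z-\frac{\tau(\mathbf{MG})\,\tau(\mathbf{SG}\tilde{\mathbf S})}{\tau(\mathbf{SG})\,\tau(\tilde{\mathbf S}\mathbf G)}\right]^{-1},\qquad \hat\gamma=\frac{z\mathfrak g}{\hat\omega},\tag{1}$$
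and in the additive model,
$$\hat\omega=z-\tau(\mathbf D^2\mathbf G)+\frac{\tau(\mathbf{DG})^2}{\mathfrak g},\qquad \hat\gamma=\mathfrak g.\tag{2}$$
Since $\tilde{\mathbf S}=2\mathbf M-\mathbf S$, these depend only on the eigenvalues of the correlated pair $(\mathbf M,\mathbf S)$ and on the squared overlaps between their eigenvectors. The spectra of $\mathbf S$ and $\tilde{\mathbf S}$ alone would not suffice, because a scalar $\mathbf C$ with suitable noises reproduces them.

Let $\mathcal Z=\{z:|z|\le L,\ \mathrm{Im}\,z\ge1/L\}$. *Overwhelming probability* means $1-O(N^{-p})$ for every $p$. We write $X\approx Y$ if, with overwhelming probability, $|X-Y|\le L^c/N$ simultaneously for all the $z\in\mathcal Z$ considered.

**Theorem 1.** *In both models $\hat\omega\approx\omega_N$. Moreover, for the $z\in\mathcal Z$ with $\mathrm{Im}\,\hat\omega(z)\ge1/L$,*
$$\mathfrak g_{\varrho_N}(\hat\omega(z))\approx\hat\gamma(z).\tag{3}$$

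The proof occupies the next two subsections. Let $\mathbf W=(\mathbf B+\tilde{\mathbf B})/2$. Let $\mathbf R=(z\mathbf C^{-1}-\mathbf W)^{-1}=\sqrt{\mathbf C}\,\mathbf G\sqrt{\mathbf C}$ in the multiplicative model, and $\mathbf R=\mathbf G$ in the additive one. For $\mathbf A$ independent of $\mathbf B$ with $\|\mathbf A\|\le cL$, Appendix A gives
$$\tau(\mathbf R)\,\tau(\mathbf{BRA})\approx\tau(\mathbf{BR})\,\tau(\mathbf{RA}).\tag{4}$$
This holds simultaneously for all $\mathbf A=(\omega-\mathbf C)^{-1}$ with $|\omega|\le N$ and $\mathrm{Im}\,\omega\ge1/(2L)$. The same is true with $\tilde{\mathbf B}$ in place of $\mathbf B$.

**B. Multiplicative noise.** Each of $\xi$, $\tau(\mathbf{SG})$, $\tau(\tilde{\mathbf S}\mathbf G)$ and $\tau(\mathbf{MG})$ is the Stieltjes transform of a positive measure with bounded support and mass bounded below. Their moduli therefore lie between $L^{-c}$ and $L^c$ on $\mathcal Z$, and we may divide by them.

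Replacing $\mathbf A$ by $\mathbf C^{-1/2}\mathbf A\mathbf C^{1/2}$ in (4) gives
$$\xi\,\tau(\mathbf{SGA})\approx\tau(\mathbf{SG})\,\tau(\mathbf{CGA}),\tag{5}$$
and likewise for $\tilde{\mathbf S}$. Take $\mathbf A=\tilde{\mathbf S}$ in (5). By transposition $\tau(\mathbf{CG}\tilde{\mathbf S})=\tau(\tilde{\mathbf S}\mathbf{GC})$, so the version of (5) for $\tilde{\mathbf S}$ with $\mathbf A=\mathbf C$ yields
$$\xi^2\,\tau(\mathbf{SG}\tilde{\mathbf S})\approx\tau(\mathbf{SG})\,\tau(\tilde{\mathbf S}\mathbf G)\,\tau(\mathbf{CGC}).$$
For $\mathbf A$ a function of $\mathbf C$, average the two versions of (5) and use $\mathbf{MG}=z\mathbf G-1$:
$$\xi\,[z\,\tau(\mathbf{GA})-\tau(\mathbf A)]\approx\tau(\mathbf{MG})\,\tau(\mathbf{CGA}).\tag{6}$$
With $\mathbf A=\mathbf C$, this eliminates $\tau(\mathbf{CGC})$ and shows that the bracket in (1) is $\approx\tau(\mathbf C)/\xi$. Since $\tau(\mathbf M)\approx\tau(\mathbf C)$ by concentration, we get $\hat\omega\approx\omega_N$.

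With $\mathbf A=(\omega_N-\mathbf C)^{-1}$, Eq. (6) reads $z\mathfrak g/\omega_N\approx\mathfrak g_{\varrho_N}(\omega_N)$. This gives (3).

**C. Additive noise.** Again $|\mathfrak g|\ge L^{-c}$. Consider the symmetric bilinear form on symmetric matrices
$$[\mathbf P,\mathbf Q]=\tau(\mathbf{PGQ})-\tau(\mathbf{PG})\,\tau(\mathbf{QG})/\mathfrak g .$$
Equation (4) says that $\mathbf C$, $\mathbf B$ and $\tilde{\mathbf B}$ are approximately orthogonal for this form. Hence
$$[\mathbf D,\mathbf D]\approx[\mathbf W,\mathbf W]\approx[\mathbf W,\mathbf M]=\frac{\tau(\mathbf{WG})}{\mathfrak g}-\tau(\mathbf W),$$
where the equality uses $\mathbf{GM}=z\mathbf G-1$. The trace of $(z-\mathbf C-\mathbf W)\mathbf G=1$ gives $\tau(\mathbf{WG})/\mathfrak g=z-\omega_N$. Therefore $\hat\omega\approx\omega_N$.

Multiplying the same identity by $\mathbf A=(\omega_N-\mathbf C)^{-1}$ and using (4), we find $\tau(\mathbf A)\approx\tau((\omega_N-\mathbf C)\mathbf{GA})=\mathfrak g$. This proves Theorem 1. ∎

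**D. Information bound.** From now on $\varrho_N\to\varrho_C$, and the two noise spectra converge. By asymptotic freeness and concentration, $\omega_N$ converges locally uniformly, with overwhelming probability, to the subordination function $\omega_\infty$. This is a nonconstant analytic map preserving each half-plane [18]. We call
$$\mathcal V=\omega_\infty(\mathbb C\setminus\mathbb R)$$
the *visible region*.

By the *Gaussian case* we mean one of the following.

- The noises are multiplicative white Wishart matrices with $T$ observations each, where $n=2T$ and $N/n\to q\in(0,\infty)$. We set $w(\mu)=q\mu^2$ and $w_a=\mu_a^2/n$.
- The noises are additive GOE matrices with off-diagonal variance $2\sigma^2/N$. We set $w(\mu)=\sigma^2$ and $w_a=\sigma^2/N$.

Conditionally on the noise eigenvalues, our assumptions then hold with overwhelming probability. Define
$$J(\omega)=\int\frac{w(\mu)\,d\varrho_C(\mu)}{|\omega-\mu|^2},\qquad\mathcal U=\{\omega\in\mathbb C:J(\omega)>1\}.$$
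For $\mathrm{Im}\,z>0$, the point $\omega_\infty(z)$ is the unique solution in the upper half-plane of $z=\omega+q\omega\int\mu\,d\varrho_C/(\omega-\mu)$, respectively of $z=\omega+\sigma^2\mathfrak g_{\varrho_C}(\omega)$ [19]. Both equations give $\mathrm{Im}\,z=(1-J(\omega))\,\mathrm{Im}\,\omega$. Thus $\mathcal V=\{\omega\notin\mathbb R:J(\omega)<1\}$, and we call $\mathcal U$ the *hidden region*.

Let $\varphi$ be any rotation invariant function of the data with $|\varphi|\le1$. Put $\Psi(\mathbf C)=\mathbb E_{\mathbf C}\varphi$ and $\psi_a=\partial\Psi/\partial\mu_a$. Neighbourhoods below are weak neighbourhoods among probability measures on $I$.

**Theorem 2.** *In the Gaussian case, let $\mathcal D$ be a smoothly bounded domain with $\overline{\mathcal D}\subset\mathcal U$. There are a neighbourhood $\mathcal N$ of $\varrho_C$ and a constant $c$ such that the following holds for large $N$. If $\mathbf C$ has simple spectrum and $\varrho_N\in\mathcal N$, then for every $\varphi$ as above and every $v\in\mathbb R^N$ supported on $\{a:\mu_a\in\mathcal D\}$,*
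$$\Big|\sum_av_a\psi_a\Big|\le c\max_{\omega\in\partial\mathcal D}\Big|\sum_a\frac{v_a}{\omega-\mu_a}\Big|+e^{-N^{1/4}}\max_a|v_a|.\tag{7}$$

A displacement of the eigenvalues can therefore be detected only through its Cauchy transform near the boundary of $\mathcal U$.

The proof rests on a bound for the divided differences of $\psi$. For a set $A$ of indices, let
$$\psi[A]=\sum_{a\in A}\frac{\psi_a}{\prod_{b\in A\setminus\{a\}}(\mu_a-\mu_b)}.$$

**Lemma 1.** *For large $N$ and $1\le k\le2N^{1/3}$,*
$$\sum_{a_1,\dots,a_k\ \mathrm{distinct}}w_{a_1}\cdots w_{a_k}\,\psi[a_1,\dots,a_k]^2\le k.\tag{8}$$

*Proof.* Take $\mathbf C$ diagonal. Given an ordering $(a_1,\dots,a_k)$ of $A$, with $a_{k+1}=a_1$, perturb $\mathbf C$ along the corresponding cycle:
$$\mathbf C(t)=\mathbf C+\sum_{j=1}^kt_j\big(e_{a_j}e_{a_{j+1}}^T+e_{a_{j+1}}e_{a_j}^T\big).$$
Modulo $t_1^2,\dots,t_k^2$, the characteristic polynomial of $\mathbf C(t)$ is
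$$\prod_b(x-\mu_b)-2t_1\cdots t_k\prod_{b\notin A}(x-\mu_b).$$
This includes the cases $k=1,2$. Each $\mu_a$ with $a\in A$ therefore moves by $2t_1\cdots t_k/\prod_{b\in A\setminus\{a\}}(\mu_a-\mu_b)$, and the other eigenvalues stay fixed. Since $\Psi$ depends only on the eigenvalues,
$$\partial_{t_1}\cdots\partial_{t_k}\Psi(\mathbf C(t))\big|_{t=0}=2\,\psi[A].$$

Let $\ell_A$ be the same derivative of the likelihood ratio $dP_{\mathbf C(t)}/dP_{\mathbf C}$, summed over the $k!$ orderings of $A$. Then $\mathbb E[\varphi\ell_A]=2\,k!\,\psi[A]$. Appendix B shows that the $\ell_A$ are mutually orthogonal and that
$$\mathbb E\,\ell_A^2\le4k\cdot k!\prod_{a\in A}w_a^{-1}.\tag{9}$$
Bessel's inequality, over the sets $A$ of size $k$, gives (8). ∎

To see why $\mathcal U$ appears, try $\psi_a=1/(\omega-\mu_a)$. The left side of (8) is then close to $J(\omega)^k$, so $\psi$ cannot have a pole in $\mathcal U$. Appendix C proves Theorem 2 by extending $\psi$ to $\mathcal D$ through interpolation at random nodes.

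## III. Application

**A. A blind estimator.** Let $\varepsilon_N=e^{\sqrt L}/N$. Let $\mathcal C$ be the set of probability measures $\varrho$ on $I$ such that
$$|\mathfrak g_\varrho(\hat\omega(z))-\hat\gamma(z)|\le\varepsilon_N\quad\text{whenever }z\in\mathcal Z\text{ and }\mathrm{Im}\,\hat\omega(z)\ge1/L.$$
This set depends only on the data and on $I$. By Theorem 1 it contains $\varrho_N$ with overwhelming probability.

We estimate $\tau(f(\mathbf C))$ by the midpoint $\hat f$ of the range of $\int f\,d\varrho$ over $\mathcal C$. We estimate $\varrho_N$ by a probability measure $\hat\varrho$ on $I$ minimizing $\sup_{\varrho\in\mathcal C}W_1(\hat\varrho,\varrho)$, where $W_1$ is the Wasserstein distance. If $\mathcal C$ is empty, we use any fixed measure.

The errors are described by a harmonic measure. Let $V\subset\mathcal V$ be a finite union of closed discs, symmetric under conjugation. Let $h_V(\omega)$ be the probability that planar Brownian motion started at $\omega$ hits $V$ before $I$. For $x\in I$, put
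$$\kappa_V(x)=\lim_{\omega\to x,\ \omega\notin\mathbb R}\frac{h_V(\omega)}{|\mathrm{Im}\,\omega|}.$$
Inside $I$ this limit exists and is continuous, by reflection. Near $I$, the maximum principle bounds $h_V$ below by a multiple of the Green function of $\mathbb C\setminus I$. Hence $\kappa_V$ is positive and tends to infinity at the endpoints, and $1/\kappa_V$ is continuous on $I$. As $V$ exhausts $\mathcal V$, these functions increase to limits
$$h=\sup_Vh_V,\qquad\kappa=\sup_V\kappa_V.$$
Thus $h$ is the probability of hitting $\mathcal V$ before $I$, and $\kappa$ is its normal derivative.

**Lemma 2.** *Fix $V$ and a bounded set of $\omega\notin I$. With overwhelming probability, every $\varrho\in\mathcal C$ satisfies on this set*
$$|\mathfrak g_\varrho(\omega)-\mathfrak g_{\varrho_N}(\omega)|\le c\,\mathrm{dist}(\omega,I)^{-3}\,(c\,\varepsilon_N)^{h_V(\omega)}.\tag{10}$$

*Proof.* Since $\hat\omega\to\omega_\infty$ locally uniformly, Rouché's theorem and compactness show that $\hat\omega(\mathcal Z)$ covers the upper half of $V$. So $|\mathfrak g_\varrho-\mathfrak g_{\varrho_N}|\le2\varepsilon_N$ on $V$.

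Write $I=[x_-,x_+]$ and $s(\omega)=\sqrt{(\omega-x_-)(\omega-x_+)}$, with $s\sim\omega$ at infinity. For $\mu\in I$, the square of $s(\omega)/(\omega-\mu)$ avoids $(-\infty,0]$ off $I$. Hence $s\,\mathfrak g_\varrho$ has positive real part there. The analytic function
$$(1+s\,\mathfrak g_\varrho)^{-1}-(1+s\,\mathfrak g_{\varrho_N})^{-1}$$
is thus bounded by $1$ off $I$, and by $c\varepsilon_N$ on $V$. By the two constants theorem it is bounded by $(c\varepsilon_N)^{h_V}$. Clearing denominators gives (10). ∎

**B. Linear spectral statistics.** Suppose that $f$ is analytic on and inside a contour $\Gamma$ surrounding $I$. Cauchy's formula and (10) give, for any noise,
$$\mathbb E\,|\hat f-\tau(f(\mathbf C))|\le N^{-\min_\Gamma h+o(1)}.\tag{11}$$
The next theorem shows that this is optimal in the Gaussian case. It assumes $I\subset\mathcal U$, which holds for instance when $\varrho_C$ has a density bounded below on $I$. The sets $\{h<\alpha\}$, for $0<\alpha<1$, are then nested Jordan domains containing $I$, and their union is $\mathcal U$ (Appendix E).

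In our lower bounds, the infimum runs over all estimators, including those that know the law of the noise and $\varrho_C$.

**Theorem 3.** *Consider the Gaussian case with $I\subset\mathcal U$, and let $f$ be Lipschitz and nonconstant on $I$. Let $\alpha(f)$ be the supremum of the $\alpha\in(0,1]$ such that $f$ extends analytically to $\{h<\alpha\}$, or $0$ if there is none. Then*
$$\mathbb E\,|\hat f-\tau(f(\mathbf C))|\le N^{-\alpha(f)+o(1)}$$
*whenever $\varrho_N\to\varrho_C$. Conversely, for every neighbourhood $\mathcal N$ of $\varrho_C$ and every $\eta>0$, there are infinitely many $N$ for which*
$$\inf_{\check f}\ \sup_{\mathbf C:\,\varrho_N\in\mathcal N}\mathbb E\,|\check f-\tau(f(\mathbf C))|\ge N^{-\alpha(f)-\eta}.$$

The upper bound is (11) applied to the level curves of $h$. The lower bound is proved in Appendix E.

As an example, take the normalized log-determinant $\tau(\log\mathbf C)$, or $\tau(\mathbf C^{-1})$, under Wishart noise. Since $J(0)=q$, the origin is hidden exactly when $q>1$. The exponent is therefore $1$ for $q\le1$. With fewer observations than variables, it is $h(0)\in(0,1)$.

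**C. The whole spectrum.** The next result needs no regularity of $\varrho_C$ and does not assume $I\subset\mathcal U$.

**Theorem 4.** *For any noise spectra, whenever $\varrho_N\to\varrho_C$,*
$$\limsup_{N\to\infty}\ \log N\cdot\mathbb E\,W_1(\hat\varrho,\varrho_N)\le\frac\pi2\int\frac{d\varrho_C}{\kappa}<\infty.\tag{12}$$
*In the Gaussian case the right side is positive, and for every neighbourhood $\mathcal N$ of $\varrho_C$,*
$$\liminf_{N\to\infty}\ \log N\cdot\inf_{\check\varrho}\ \sup_{\mathbf C:\,\varrho_N\in\mathcal N}\mathbb E\,W_1(\check\varrho,\varrho_N)\ge\frac\pi2\int\frac{d\varrho_C}{\kappa}.\tag{13}$$

The two bounds are proved in Appendices D and E. They show that when the noise is Gaussian, ignoring this fact costs nothing, even in the leading constant. Since $\mathbf M$ is sufficient in the Gaussian case, Theorems 3 and 4 also give the local minimax risks for a single sample covariance matrix or deformed GOE matrix.

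**D. Spectra close to the identity.** This is the regime emphasized in [12]. Take Wishart noise with $q<1$, $\varrho_C=\delta_1$ and $I\supset[1-\sqrt q,1+\sqrt q]$. The hidden region is the disc of centre $1$ and radius $\sqrt q$. In its upper half, $h(1+iy)=\frac4\pi\arctan(y/\sqrt q)$, so $\kappa(1)=4/(\pi\sqrt q)$. Letting first $N\to\infty$ and then the neighbourhood shrink, the minimax risk is
$$\frac{\pi^2\sqrt q}{8\log N}\,(1+o(1)).$$
The variance of the spectrum, being a polynomial in its moments, can be estimated to accuracy $N^{-1+o(1)}$. This supports the claim of [12] about the width of the spectrum. Its shape can be recovered only at a logarithmic rate.

## IV. Conclusion

The overlaps of two noisy copies supply the subordination function that a known noise model would have supplied. For GOE and Wishart noise nothing more can be extracted, and the minimax exponents and Wasserstein constant follow from one harmonic measure.

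Our upper bounds hold for every bounded rotationally invariant noise, but the matching lower bounds are proved only in the Gaussian case. For other noises the average $\mathbf M$ need not be sufficient, and we do not know whether other functions of the two copies can enlarge the visible region.

## Appendix A: The loop equation

Condition on $\tilde{\mathbf B}$. Rotational invariance gives $\mathbb E\,\mathbf R(\mathbf{KB}-\mathbf{BK})\mathbf R=0$ for $\mathbf K=e_ie_j^T-e_je_i^T$. Taking the $(i,l)$ entry and summing over $i$, we obtain
$$\mathbb E\big[\tau(\mathbf R)\,\mathbf{BR}-\tau(\mathbf{BR})\,\mathbf R\big]=N^{-1}\,\mathbb E\big[\mathbf{RBR}-\mathbf B\mathbf R^2\big].$$
Since $\|\mathbf R\|\le cL$ on $\mathcal Z$, the difference of the two sides of (4) has mean $O(L^c/N)$.

The Haar matrix defining $\mathbf B$ may be taken in $SO(N)$. As a function of it, this difference is Lipschitz for the Hilbert–Schmidt norm, with constant $\Lambda\le L^cN^{-1/2}$. A real $\Lambda$-Lipschitz function on $SO(N)$ deviates from its mean by more than $t$ with probability at most $2e^{-cNt^2/\Lambda^2}$ [20]. This proves (4) at each $z$. A union bound over a net of mesh $N^{-2}$ in $(z,\omega)$ gives the stated uniformity.

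## Appendix B: Derivatives of the likelihood

Colons denote Wick ordering.

*GOE noise.* For a perturbation $\boldsymbol\Delta$ of $\mathbf C$, the likelihood ratio is $:\!\exp(N\,\mathrm{Tr}(\boldsymbol\Delta\mathbf W)/2\sigma^2)\!:$. One ordering of $A$ thus contributes
$$(N/\sigma^2)^k:\!\prod_jW_{a_ja_{j+1}}\!:$$
to $\ell_A$. We have $\mathbb E\,W_{ab}W_{cd}=(\sigma^2/N)(\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc})$. Different sets $A$ are therefore orthogonal. A given ordering has $2k$ nonzero contractions with the sum over all orderings, one for each rotation or reflection of the cycle. Hence $\mathbb E\,\ell_A^2=2k\cdot k!\,(N/\sigma^2)^k$.

*Wishart noise.* We may take the $n$ underlying observations as data. Let $\mathbf x_a\in\mathbb R^n$ be the standardized rows of the data matrix. The density of $\mathsf N(0,1+\boldsymbol\Delta)$ relative to $\mathsf N(0,1)$ is $:\!\exp(y^T\boldsymbol\Delta y/2)\!:$. One ordering thus contributes
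$$\prod_{a\in A}\mu_a^{-1}\ :\!\prod_j\langle\mathbf x_{a_j},\mathbf x_{a_{j+1}}\rangle\!:.$$
Different sets $A$ are again orthogonal.

Fix one ordering. Its product has $2k$ vector slots, which the scalar products match in pairs. A second ordering of $A$, together with a contraction between the two products, induces another perfect matching of these slots. The contraction equals $n^m$, where $m$ is the number of loops formed by the two matchings.

Each matching arises at most $2k$ times. Indeed, once we know the matching and the slot contracted with the first slot of the second product, the second ordering and the contraction are determined. The sum of $n^m$ over all perfect matchings is $\mathbb E|\mathbf x_1|^{2k}=n(n+2)\cdots(n+2k-2)$. Therefore
$$\mathbb E\,\ell_A^2\le2k\cdot k!\,e^{k^2/n}\prod_{a\in A}\frac n{\mu_a^2}.$$
For $k\le2N^{1/3}$ and large $N$ we have $e^{k^2/n}\le2$, which gives (9).

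## Appendix C: Proof of Theorem 2

By monotone convergence and compactness, we can choose $\delta>0$ and $\mathcal N$ so that, for large $N$,
$$J_\delta(\omega):=\sum_a\frac{w_a}{|\omega-\mu_a|^2+\delta^2}\ge1+\delta\quad\text{on }\overline{\mathcal D}.$$
For $\omega\in\overline{\mathcal D}$, let $p_a(\omega)$ be the $a$-th summand divided by $J_\delta(\omega)$. This is a probability vector with entries $O(1/N)$.

Let $K=\lfloor N^{1/3}\rfloor$. Draw $A=(a_1,\dots,a_K)$ independently from $p(\omega)$, conditioned to be distinct. The conditioning event has probability at least $1/2$. Let $P_A$ be the polynomial of degree less than $K$ with $P_A(\mu_a)=\psi_a$ for $a\in A$, and define the smooth function
$$F(\omega)=\mathbb E_\omega\,P_A(\omega).$$
We say that a quantity is *negligible* if it is $O(e^{-cN^{1/3}})$ for some $c>0$.

*Step 1: $F$ is bounded.* In Newton's interpolation formula, the $k$-th node adds the term
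$$T_k=\psi[a_1,\dots,a_k]\prod_{j<k}(\omega-\mu_{a_j}).$$
Suppose that a random tuple of $k\le2K$ distinct indices has law at most $4\prod_jp_{a_j}$. Then Lemma 1 gives
$$\mathbb E|T_k|^2\le4k\,\delta^{-2}(1+\delta)^{-k}.\tag{C1}$$
Summing the square roots over $k\le K$ gives $|F|\le c$.

*Step 2: $F$ nearly interpolates $\psi$.* Let $\omega=\mu_a\in\mathcal D$. The difference $\psi_a-P_A(\mu_a)$ vanishes if $a\in A$. Otherwise it equals $\psi[A\cup\{a\}]\prod_{b\in A}(\mu_a-\mu_b)$. By Lemma 1, its mean square is at most $2(K+1)(1+\delta)^{-K}/w_a$. Hence $F(\mu_a)-\psi_a$ is negligible.

*Step 3: $F$ is nearly analytic.* Let $\pi_\omega$ be the law of $A$. Then $|\bar\partial\log\pi_\omega(A)|\le K/\delta$ and $\sum_A\bar\partial\pi_\omega(A)=0$. With $A'$ an independent copy of $A$, it follows that
$$|\bar\partial F|\le\frac K\delta\,\mathbb E\,|P_A(\omega)-P_{A'}(\omega)|.$$
Draw a third $K$-tuple $A''$ from $p(\omega)$, conditioned to be distinct and disjoint from $A\cup A'$. Both $(A,A'')$ and $(A'',A)$ have law at most $4\prod p_a$. Summing (C1) over $K<k\le2K$ shows that $P_A(\omega)$ and $P_{A''}(\omega)$ each differ negligibly in mean from $P_{A\cup A''}(\omega)$. The same holds with $A'$ in place of $A$. Hence $\bar\partial F$ is negligible, uniformly on $\overline{\mathcal D}$.

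By Steps 2 and 3 and the Cauchy–Pompeiu formula,
$$\psi_a=\frac1{2\pi i}\oint_{\partial\mathcal D}\frac{F(\omega)\,d\omega}{\omega-\mu_a}+O(e^{-cN^{1/3}})\qquad(\mu_a\in\mathcal D).$$
Multiplying by $v_a$, summing, and using Step 1 gives (7). ∎

## Appendix D: Proof of the upper bound (12)

We use a classical extremal function; see [21]. There is an entire function $H$, real on $\mathbb R$, such that
$$|H(\omega)|\le ce^{|\mathrm{Im}\,\omega|},\qquad\int_{\mathbb R}|H(x)-\mathbf 1_{x>0}|\,dx=\frac\pi2.$$

Fix $V$ and $\eta\in(0,1)$. Cover $I$ by finitely many small discs and choose constants $\kappa_j>0$ such that, on the $j$-th disc, $h_V(\omega)\ge\kappa_j|\mathrm{Im}\,\omega|$ and $1/\kappa_j\le1/\kappa_V+\eta$. Let $(\chi_j)$ be a smooth partition of unity on $I$ subordinate to this cover. Extend $\chi_j$ to a smooth function supported in its disc, with $|\bar\partial\chi_j|\le c|\mathrm{Im}\,\omega|^4$.

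Put $\Omega_j=(1-\eta)\kappa_jL$ and
$$F^*_\varrho(x)=\sum_j\int H(\Omega_j(x-\mu))\,\chi_j(\mu)\,d\varrho(\mu).$$
The distribution function $F_\varrho$ of $\varrho$ satisfies
$$\|F_\varrho-F^*_\varrho\|_{L^1}\le\sum_j\frac\pi{2\Omega_j}\int\chi_j\,d\varrho.\tag{D1}$$

For any entire function $E$, the Cauchy–Pompeiu formula gives
$$\int E\chi_j\,d(\varrho-\varrho_N)=-\frac1\pi\iint E\,\bar\partial\chi_j\,(\mathfrak g_\varrho-\mathfrak g_{\varrho_N})\,d^2\omega .$$
Take $E=1$ or $E(\omega)=H(\Omega_j(x-\omega))$. By (10), uniformly in $x\in I$ and $\varrho\in\mathcal C$, the right side is at most
$$c\int_0^\infty y\,e^{\Omega_jy}(c\varepsilon_N)^{\kappa_jy}\,dy=O(L^{-2}).$$
Combining this with (D1), all the $F_\varrho$ with $\varrho\in\mathcal C$ lie within $L^1(I)$ distance
$$\frac\pi{2(1-\eta)L}\left(\int\frac{d\varrho_C}{\kappa_V}+\eta+o(1)\right)$$
of the single function $F^*_{\varrho_N}$.

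Truncate this function to $[0,1]$ and take its increasing rearrangement on $I$. The result is a distribution function, and none of these distances increases. Since $W_1$ is the $L^1$ distance between distribution functions and $\varrho_N\in\mathcal C$, the definition of $\hat\varrho$ gives the same bound for $W_1(\hat\varrho,\varrho_N)$, with overwhelming probability. The loss is bounded, so the bound holds in mean. Letting $\eta\to0$ and $V\uparrow\mathcal V$ proves (12). ∎

## Appendix E: Proof of the lower bounds

*Geometry of the hidden region.* The function $J$ is lower semicontinuous. It decreases in $|\mathrm{Im}\,\omega|$, with nonzero derivative off the real axis. Each component of $\mathcal U$ is therefore bounded, symmetric and simply connected. Its boundary consists of two real points, which Brownian motion avoids, and of smooth boundary points of $\mathcal V$. Inside $\mathcal U$, the function $h$ is thus the probability of leaving $\mathcal U$ before hitting $I$.

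Assume, until the last paragraph, that $I\subset\mathcal U$. Then $\mathcal U$ is connected, because $J$ decreases along $\mathbb R$ away from $I$. Let $\mathcal E_R=\{\cos\theta:|\mathrm{Im}\,\theta|<\log R\}$. For some $R>1$ there is a symmetric conformal map $\Theta:\mathcal U\to\mathcal E_R$ with $\Theta(I)=[-1,1]$. Indeed, symmetric Riemann maps send both pairs to a unit disc with a segment $[-t,t]$, and for the ellipses $t$ takes every value in $(0,1)$.

Put $x(\theta)=\Theta^{-1}(\cos\theta)$. By conformal invariance,
$$h(x(\theta))=\frac{|\mathrm{Im}\,\theta|}{\log R},\qquad\frac1{\kappa(x(\theta))}=|x'(\theta)|\log R\quad(\theta\text{ real in the second formula}).\tag{E1}$$

*Indistinguishable spectra.* Fix $1<r<r'<R$ and take $\mathcal D=\Theta^{-1}(\mathcal E_{r'})$. Shrink $\mathcal N$ so that Theorem 2 applies. Choose a strictly positive cosine polynomial $p$ with $\int_0^\pi p=1$, whose image under $x$ lies in the interior of $\mathcal N$. This image can be taken arbitrarily close to $\varrho_C$.

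Let $p_0,p_1$ be even $2\pi$-periodic functions, depending on $N$, that are probability densities on $[0,\pi]$. Assume that they converge weakly to $p$, are bounded below by a positive constant, and have $j$-th derivatives $O(L^j)$ for every $j\ge0$. Let $Q_t$ be the quantile function of $(1-t)p_0+tp_1$, and let $\mathbf C_t$ have the distinct eigenvalues
$$\mu_a(t)=x\big(Q_t((a-\tfrac12)/N)\big).$$
Let $\mathbb P_t$ be the law of the data when the pure matrix is a Haar rotation of $\mathbf C_t$. We claim that
$$\|\mathbb P_1-\mathbb P_0\|_{TV}\le cN\sum_{k\ge1}r^{-k}\Big|\int_0^\pi(p_1-p_0)\cos k\theta\,d\theta\Big|+o(1).\tag{E2}$$

For $\omega\in\partial\mathcal D$, the function $y\mapsto\partial_t\log(\omega-x(Q_t(y)))$ extends to a smooth, even, $2$-periodic function. Each of its derivatives is bounded by a power of $L$. The midpoint rule for it is therefore accurate beyond every power of $N$, and
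$$\sum_a\frac{\dot\mu_a}{\omega-\mu_a}=-N\int_0^\pi\log(\omega-x(\theta))\,(p_1-p_0)\,d\theta+O(N^{-10}).$$
The logarithm is analytic for $|\mathrm{Im}\,\theta|<\log r'$, so its Fourier coefficients are $O(r^{-k})$, uniformly in $\omega$. Any test can be averaged over rotations without changing its mean under $\mathbb P_t$. Applying (7) with $v=\dot\mu$ and integrating over $t$ proves (E2).

If $\|\mathbb P_1-\mathbb P_0\|_{TV}\to0$ and the two targets are at distance $d$, the triangle inequality shows that every estimator has maximal risk at least $(\frac12-o(1))\,d$. It remains to choose $p_0$ and $p_1$.

*Lower bound in Theorem 3.* Let $f_k=\int_0^\pi f(x(\theta))\cos k\theta\,d\theta$ and $\alpha=\alpha(f)$. By (E1) and the relation between analyticity in a strip and the decay of Fourier coefficients,
$$R^{-\alpha}=\max\big(R^{-1},\ \limsup_k|f_k|^{1/k}\big).$$

If $\alpha<1$, take $r\in(R^\alpha,R)$ and let $k\to\infty$ along a sequence with $|f_k|=R^{-\alpha k+o(k)}$. Put $N=\lfloor r^k\rfloor$, $p_0=p$ and $p_1=p+k^{-1}\cos k\theta$. Then (E2) tends to zero. Since $f$ is Lipschitz, the targets differ by
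$$|f_k|/k+O(1/N)=N^{-\alpha\log R/\log r+o(1)}.$$
Taking $r$ close to $R$ gives the claim.

If $\alpha=1$, fix $k\ge1$ with $f_k\ne0$, and take $p_0=p$ and $p_1=p+(NL)^{-1}\cos k\theta$. Again (E2) tends to zero. Now $f$ is smooth, so by the midpoint rule the targets differ by $|f_k|/(NL)+O(N^{-10})$. ∎

*Proof of (13) when $I\subset\mathcal U$.* Let $\Pi$ be a strictly positive cosine polynomial with mean $1$. Fix $\eta>0$ and set
$$k=\lceil(1+\eta)L/\log r\rceil,\qquad p_0=p(\theta)\,\Pi(k\theta),\qquad p_1=p(\theta)\,\Pi(k\theta+\pi).$$
For large $N$ these are admissible densities. Their difference has no frequency below $k-\deg p$, so (E2) tends to zero.

Let $\Xi$ be the odd periodic primitive of $\Pi(\cdot+\pi)-\Pi$. Integration by parts gives $\int_0^\theta(p_1-p_0)=p(\theta)\,\Xi(k\theta)/k+O(k^{-2})$. The Wasserstein distance between the two spectra is therefore
$$\frac{1+o(1)}k\left(\frac1\pi\int_0^\pi|\Xi|\right)\int_0^\pi p\,|x'|\,d\theta .$$
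As $\Pi$ approaches the periodic Dirac comb, $\Xi$ approaches a square wave of amplitude $\pi$. Let also the image of $p$ tend to $\varrho_C$, then $\eta\to0$ and $r\to R$. By (E1), $L$ times half this distance tends to the right side of (13).

*Proof of (13) in general.* For $\varrho_C$-almost every $x$ we have $\liminf_{\epsilon\to0}\varrho_C([x-\epsilon,x+\epsilon])/\epsilon>0$, which implies $J(x)=\infty$. So $\varrho_C(\mathcal U)=1$. Since $1/\kappa$ vanishes at the endpoints of $I$, only points $x\in\mathcal U$ interior to $I$ matter. At such a point, all the $h_V$ are harmonic in a common half-disc and vanish on its diameter. Hence $\kappa(x)=\partial_yh(x+i0)<\infty$, and the constant in (13) is positive.

Let $\varrho^\delta=(1-\delta)\varrho_C+\delta\,\mathrm{Unif}(I)$. For small $\delta$ it lies in the interior of $\mathcal N$, and its hidden region $\mathcal U^\delta$ contains $I$. By the previous case, the left side of (13) is at least $\frac\pi2(1-\delta)\int d\varrho_C/\kappa^\delta$.

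Every compact subset of $\mathcal U$ lies in $\mathcal U^\delta$ for small $\delta$. The description of $h$ as an exit probability then gives $\limsup_{\delta\to0}h^\delta\le h$ on $\mathcal U$. Poisson's formula on a half-disc gives $\limsup_{\delta\to0}\kappa^\delta(x)\le\kappa(x)$ at the points above. Fatou's lemma completes the proof. ∎
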